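# Pattern Recognition with a Fixed Memory Encoding under Nonstationary Binary Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recognition of uniform binary patterns when memory and sensory data are both compressed to rate $R$. One deterministic memory encoding must serve every noise with independent components and entropy at most $nR_z$. The best linear encoding reaches exactly the pattern rate $(R-R_z)^+$ of Lai and O'Sullivan. We show that the best nonlinear encoding falls short of $R$ by $\Theta(RR_z\log(2/R))$ whenever $R\ge 2^{-1/\sqrt{R_z}}$. AND gates followed by lossless compression attain this order. For smaller $R$ we determine the shortfall up to a factor $O(\sqrt{\log(2/R_z)})$. The converse is an entropy analogue of the Kahn–Kalai–Linial theorem for functions with exponentially many values.

## I. INTRODUCTION

A recognition system writes its memory before it meets the noise of the testing phase. If it stores only part of each pattern, that part may later be the one that is corrupted. Westover and O'Sullivan [2] bound the achievable rates for a known memoryless channel, and Pichler, Piantanida, and Matz [3] relate the problem to maximizing the mutual information between two encodings. For i.i.d. Bernoulli noise, Girish, Cung, and Telatar [4] show that truncation is the best linear encoding and that quantization improves on it. Lai and O'Sullivan [1] go beyond stationary noise. They prove that a good linear code ensemble for a noise of entropy $nR_z$ recognizes patterns at every rate below $\min(R_m,R_s)-R_z$, where $R_m$ and $R_s$ are the memory and sensory rates. This leaves open how much of the loss $R_z$ is necessary for one fixed memory encoding.

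In this paper, we answer this question for uniform binary patterns, equal rates $R$, and noise with independent components. Linear memory encodings lose $\min(R,R_z)$. The least loss of an arbitrary memory encoding has order $RR_z\log(2/R)$ when $R\ge2^{-1/\sqrt{R_z}}$. For smaller $R$, its order lies between $R\sqrt{R_z}$ and $R\sqrt{R_z\log(2/R_z)}$. The lower bounds hold even if the sensor and the recognition algorithm know the noise distribution. We also show that the rate of [1] cannot be improved by any encoding if the noise components may be dependent.

The two scales have counterparts for a single output bit. The logarithm appears in the tribes function [5] and in the Kahn–Kalai–Linial theorem [6]. The square root appears in noise sensitivity bounds for functions with small influences [7], [8]. Those results bound the probability that one bit changes. We need to bound the conditional entropy of an encoding with $2^{nR}$ values, and bounds for its separate bits do not add up to such a bound. Our proof borrows the use of hypercontractivity from [6], random restrictions from [8], [9], and the combination of Pinsker's inequality with the chain rule from [10].

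## II. PROBLEM DEFINITIONS

We use the environment and recognition system of [1], with a performance measure that is uniform over the noise. Logarithms are base 2, $h$ is the binary entropy function, and all rates lie in $(0,1]$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The environment contains $M_c=\lceil2^{nR_c}\rceil$ independent uniform patterns $x_1,\dots,x_{M_c}\in GF(2)^n$. In the testing phase an index $j$ is drawn uniformly, and the sensor observes $y=x_j+z$. The noise $z$ is independent of the patterns and of $j$. Its distribution belongs to the class $\mathcal N_n(R_z)$ of products of Bernoulli$(q_i)$ distributions with
$$q_i\le\tfrac12,\qquad \sum_{i=1}^n h(q_i)\le nR_z .$$

The system stores $f(x_1),\dots,f(x_{M_c})$, where the memory encoding $f$ has at most $2^{nR_m}$ values. The sensory encoding $g$ has at most $2^{nR_s}$ values. The recognition algorithm estimates $j$ from the stored data and $g(y)$.

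We call $(R_c,R_m,R_s)$ *uniformly achievable* if there are deterministic memory encodings $f_n$ and numbers $\epsilon_n\to0$ with the following property. For every distribution in $\mathcal N_n(R_z)$, some sensory encoding and recognition algorithm have error probability at most $\epsilon_n$ when used with $f_n$. Thus only $f$ is fixed in advance. Let $C(R,R_z)$ be the supremum of uniformly achievable $R_c$ when $R_m=R_s=R$, or zero if there is none. The *loss* is
$$L(R,R_z)=R-C(R,R_z).$$

The sensory data depend on $j$ and the stored data only through $f(x_j)$. Fano's inequality therefore gives, as in [3, Proposition 8],
$$I(f(x_j);g(y))\ge(1-\epsilon_n)nR_c-1. \tag{1}$$

## III. GATE ENCODING FOR INDEPENDENT NOISE

A *gate* is a function $b:\{0,1\}^k\to\{0,1\}$ that equals 1 on a fraction $p\in(0,\frac12]$ of its inputs. Suppose $R\le h(p)/k$, fix $\epsilon\in(0,\frac12]$, and take
$$N=\lfloor(1-\epsilon)nR/h(p)\rfloor$$
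disjoint groups of $k$ coordinates. Let $u_l$ and $v_l$ be the outputs of the gate on the $l$th group of the true pattern and of $y$.

*Lemma 1.* Suppose that for each $\epsilon$ and all large $n$, every noise in $\mathcal N_n(R_z)$ satisfies $\sum_l H(v_l|u_l)\le n\Lambda$. Then $L(R,R_z)\le\Lambda$.

*Proof:* Both $(u_l)$ and $(v_l)$ are i.i.d. Bernoulli$(p)$, whatever the noise. One fixed typical set code of rate $R$ compresses either sequence with vanishing failure probability. Patterns on which it fails receive a special symbol and are skipped.

For each remaining pattern, the algorithm evaluates $\sum_l\log\frac{P(u_l,v_l)}{P(u_l)P(v_l)}$ on that pattern's gate outputs. It selects an index for which this sum is at least $\log M_c+\epsilon n$.

For a false pattern, the exponential of the sum has mean 1. By Markov's inequality and the union bound, some false index passes with probability at most $2^{-\epsilon n}$. For the true pattern, the terms are independent, their variances are bounded in terms of $p$ alone, and their total mean is at least $Nh(p)-n\Lambda$. By Chebyshev's inequality, the true index passes with probability tending to one, uniformly in the noise, if $R_c<(1-\epsilon)R-\Lambda-\epsilon$. Let $\epsilon\to0$. ∎

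Put $a_l=P(v_l=0|u_l=1)$ and $\theta(a)=a\log(e/a)$. On $[0,1]$, the function $\theta$ is increasing and concave, and $h\le\theta$. Since $u_l$ and $v_l$ have the same distribution,
$$\begin{aligned}
H(v_l|u_l)&=p\,h(a_l)+(1-p)\,h\!\left(\frac{pa_l}{1-p}\right)\\
&\le p\,h(a_l)+h(pa_l)\le pa_l\log\frac1p+2p\,\theta(a_l).
\end{aligned}\tag{2}$$

*Theorem 1.* For all $R$ and $R_z$,
$$L(R,R_z)\le RR_z\left(\log\frac1R+8\right).$$

*Proof:* If $R>\frac12$, the identity gate gives $L\le R_z\le2RR_z$. Otherwise choose $k\ge1$ with $2^{-k-1}<R\le2^{-k}$, and use the AND of $k$ bits. Then $p=2^{-k}$ and $h(p)/k\ge R$. With sums over the $l$th group, $a_l\le\min(1,\sum q_i)$, so
$$H(v_l|u_l)\overset{(a)}{\le}2^{-k}\sum\big(kq_i+2\theta(q_i)\big)\overset{(b)}{\le}2^{-k}\left(\frac k2+4\right)\sum h(q_i),$$
where

- (a) follows from (2) and the subadditivity of $\theta(\min(1,\cdot))$;
- (b) follows from $2q\le h(q)$ and $\theta(q)\le2h(q)$ for $q\le\frac12$.

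Sum over the groups and apply Lemma 1, using $2^{-k}<2R$ and $k\le\log(1/R)$. ∎

At very small rates the AND gate is too wide to be stable. A biased threshold gate does better.

*Theorem 2.* For all $R$ and $R_z$,
$$L(R,R_z)=O\!\left(R\sqrt{R_z\log(2/R_z)}\right).$$

*Proof:* By Theorem 1 we may assume $R\le2^{-1/\sqrt{R_z}}$. Since $L\le R$, we may also assume that $R_z$ is below a small absolute constant. Put $\lambda=\log(1/R_z)$ and $k=\lfloor R_z\lambda/R\rfloor$, so that $k\ge\lambda^2$.

Let $W$ be the number of ones among $k$ uniform bits, and write $w_i=P(W=i)$. Let $\ell$ be the largest integer with $p:=P(W\ge\ell)\ge R_z$. The gate is the indicator of $W\ge\ell$.

Hoeffding's inequality gives $0\le\ell-k/2\le\sqrt{k\lambda}$. For $\ell\le i\le\ell+\sqrt{k/\lambda}$,
$$\frac{w_{i+1}}{w_i}=\frac{k-i}{i+1}\ge1-10\sqrt{\lambda/k}.$$
All these $w_i$ are therefore at least a constant times $w_\ell$, and
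$$\pi:=w_\ell/p=O\big(\sqrt{\lambda/k}\big).$$
In particular $\pi\le\frac12$. Since $p-w_\ell<R_z$, we get $R_z\le p\le2R_z$. Hence $h(p)/k\ge R$, and $Nk/n$ is bounded below by an absolute constant for large $n$.

Suppose that exactly $s\le k/\lambda$ bits of a group are flipped, and let $\Gamma$ be the resulting decrease in $W$. Given $W=\ell+r$ with $r\ge0$, the number of flipped ones is hypergeometric. Thus $\Gamma$ has mean $s(2W-k)/k$ and variance at most $s$, which gives
$$E[\Gamma^2|W=\ell+r]\le9s+8(s/k)^2r^2 .$$
The gate turns off only if $\Gamma\ge r+1$. Also $P(W=\ell+r|W\ge\ell)\le\pi$. Given $W\ge\ell$, the gate therefore turns off with probability at most
$$\pi\sum_{r\ge0}\min\left\{1,\frac{9s}{(r+1)^2}\right\}+8(s/k)^2\le6\pi\sqrt s+8(s/k)^2=O\big(\sqrt{s\lambda/k}\big).$$
The last bound holds trivially when $s>k/\lambda$.

The expected number of flips in all groups together is at most $nR_z/2$. By Jensen's inequality, the average $\bar a$ of the $a_l$ is $O(\sqrt{\lambda R_z})$. Now (2) and concavity give
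$$\sum_lH(v_l|u_l)\le Nh(p)\left(\bar a+\frac{2\theta(\bar a)}{\log(1/p)}\right)=O\big(nR\sqrt{\lambda R_z}\big),$$
because $\log(1/p)\ge\lambda-1$. Apply Lemma 1. ∎

Both designs use the same fixed map for memory and sensory data.

## IV. A LOWER BOUND FOR ARBITRARY MEMORY ENCODING

In this section bits are written as $\pm1$. Let $X$ be uniform on $\{\pm1\}^n$ and let $U=f(X)$. For $S\subseteq[n]$, obtain $X^S$ from $X$ by replacing the coordinates in $S$ with fresh uniform bits. Define
$$\Phi(S)=H\big(f(X^S)\,\big|\,f(X)\big).$$

*Theorem 3.* There is an absolute constant $c>0$ with the following property. Let $1\le s\le n$ be an integer, $\delta=s/n$, and $0<R\le1$. For every $f$ with $H(U)\le nR$, some $S$ with $|S|\le s$ satisfies
$$\Phi(S)\ge c\,H(U)\min\left\{\delta\log\frac2R,\ \sqrt\delta\right\}.$$

The proof studies the posterior mean of each input bit, given $U$ and a random set of other bits. If all $\Phi(S)$ are small, these means are stable under noise and are usually close to zero. Their rare large values are controlled by hypercontractivity, which gives the logarithm. Their small values are controlled by what two encodings reveal about the noise, which gives the square root.

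*Proof:* Write $H=H(U)$ and assume $H>0$. Put
$$D=\max_{|S|\le s}\Phi(S),\qquad K=\frac{D}{\delta H}.$$
We must show $K\ge c\min\{\log(2/R),\delta^{-1/2}\}$.

Resampling $S$ and then $S'$ resamples $S\cup S'$. The inequality $H(U''|U)\le H(U'|U)+H(U''|U')$ then shows that $\Phi$ is subadditive. Hence, for every $S$,
$$H(U|X_{S^c})=H(f(X^S)|X)\le\Phi(S)\le(1+|S|/s)D. \tag{3}$$
Taking $S=[n]$ gives $K\ge\frac12$. We may therefore assume that $R$ and $\delta$ are below small absolute constants. We may also assume
$$K\le\min\{\log(2/R),\delta^{-1/2}\}. \tag{4}$$

For a $\pm1$-valued variable $\xi$, Pinsker's inequality gives
$$E\big(E[\xi|A,A']-E[\xi|A]\big)^2\le2I(\xi;A'|A). \tag{5}$$
For $i\in[n]$ and $T\subseteq[n]\setminus\{i\}$, define
$$m_{i,T}(x)=E[X_i\,|\,U=f(x),\,X_T=x_T],\qquad \alpha_i(T)=I(X_i;U,X_T).$$
The function $\alpha_i$ is increasing in $T$. By (5) and the bound $1-h(\frac{1-m}2)\le m^2$,
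$$\alpha_i(T)\le E\,m_{i,T}(X)^2\le2\alpha_i(T). \tag{6}$$

A *$t$-random* set contains each element independently with probability $t$. For a quantity $w(i,T,S)$, write
$$\langle w\rangle=\sum_{i=1}^n\int_0^1E\,w(i,T,S)\,dt,$$
where $T$ and $S$ are independent $t$-random and $\delta$-random subsets of $[n]\setminus\{i\}$.

To evaluate such averages, draw independent uniform labels $t_1,\dots,t_n\in[0,1]$ and put $T_i=\{l:t_l<t_i\}$. Let $S^*$ be an independent $\delta$-random subset of $[n]$. Then
$$E\sum_{i\notin S^*}w(i,T_i,S^*)=(1-\delta)\langle w\rangle,\qquad E\sum_{i\in S^*}w(i,T_i,S^*\setminus\{i\})=\delta\langle w\rangle. \tag{7}$$
By (3), $E\Phi(S^*)\le2D$.

Let $\bar\alpha_i(t)$ be the mean of $\alpha_i(T)$ for $t$-random $T$, and put $J(t)=\sum_i\bar\alpha_i(t)$. This function is nondecreasing. The chain rule in label order, together with (3) for the set $\{i:t_i>1-\gamma\}$, gives
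$$\langle\alpha\rangle=\int_0^1J=H,\qquad \int_{1-\gamma}^1J\le(1+\gamma/\delta)D. \tag{8}$$
In particular $J(1-\delta)\le2KH$.

**Step 1: Most information comes in small amounts.** Call $(i,T)$ *light* if $\alpha_i(T)\le R^{1/4}$, and *heavy* otherwise. We claim that
$$\langle\alpha\,\mathbf 1_{\rm light}\rangle\ge H/2. \tag{9}$$

Let $B=\{i:\bar\alpha_i(1-\delta)>\sqrt R\}$. Then $|B|\le2KH/\sqrt R\le2K\sqrt R\,n$. Monotonicity and the chain rule give
$$\sum_{i\in B}\alpha_i(T_i)\le\sum_{i\in B}\alpha_i(T_i\cup B^c)=H(U|X_{B^c})\le D+2K^2\sqrt R\,H .$$
By (8), the values $t>1-2\delta$ contribute at most $3D$ to $\langle\alpha\rangle$.

Now let $i\notin B$ and $t\le1-2\delta$. Since $t\le(1-\delta)^2$, a $t$-random set can be placed inside the intersection of two independent $(1-\delta)$-random sets. Monotonicity gives $E\alpha_i(T)^2\le\bar\alpha_i(1-\delta)^2$. Therefore
$$E[\alpha_i(T)\mathbf 1_{\rm heavy}]\le R^{-1/4}\bar\alpha_i(1-\delta)^2\le R^{1/4}\bar\alpha_i(1-\delta).$$
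Adding the three contributions,
$$\langle\alpha\,\mathbf 1_{\rm heavy}\rangle\le\big(4K\delta+2K^2\sqrt R+2KR^{1/4}\big)H.$$
By (4), this is at most $H/2$ for small $R$ and $\delta$. This proves (9).

**Step 2: The posterior means are stable.** For $i\notin S\cup T$, define
$$\mathcal E(i,T,S)=E\big(m_{i,T}(X)-m_{i,T}(X^S)\big)^2 .$$
We claim that
$$\langle\mathcal E\rangle\le96D. \tag{10}$$

Put $Y=X^S$, $V=f(Y)$ and $T'=T\setminus S$. The vectors $X$ and $Y$ agree on $T'\cup\{i\}$, so $m_{i,T'}(Y)=E[X_i|V,X_{T'}]$. Consider the five random variables
$$m_{i,T}(X),\quad m_{i,T'}(X),\quad E[X_i|U,V,X_{T'}],\quad m_{i,T'}(Y),\quad m_{i,T}(Y).$$
Apply (5) to each consecutive pair. Since $X$ and $Y$ are exchangeable,
$$\mathcal E(i,T,S)\le16\big(\alpha_i(T)-\alpha_i(T')\big)+16\,I(X_i;V|U,X_{T'}).$$

The set $T'$ is $(1-\delta)t$-random, so (8) gives
$$\langle\alpha_i(T)-\alpha_i(T')\rangle=\int_0^1\big(J(t)-J((1-\delta)t)\big)\,dt\le\int_{1-\delta}^1J\le2D.$$
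For the other term, take $V=f(X^{S^*})$. The chain rule gives
$$\sum_{i\notin S^*}I(X_i;V|U,X_{T_i\setminus S^*})=I(X_{(S^*)^c};V|U)\le\Phi(S^*).$$
By (7), $\langle I(X_i;V|U,X_{T'})\rangle\le2D/(1-\delta)\le4D$. This proves (10).

Put $\beta=R^{1/16}$ and abbreviate $m=m_{i,T}$. Let $m^\flat$ be $m$ clipped to $[-\beta,\beta]$, and let $m^\sharp=m-m^\flat$. Both are 1-Lipschitz functions of $m$. Considering $|m|\le2\beta$ and $|m|>2\beta$ separately shows that $m^2\le2m^\flat m+4(m^\sharp)^2$. Since $m^\flat(X)$ is determined by $(U,X_T)$, we have $E[m^\flat(X)X_i]=E[m^\flat m]\ge0$. Thus (6) and (9) give
$$\frac H2\le2\big\langle E[m^\flat(X)X_i]\big\rangle+4\big\langle\mathbf 1_{\rm light}\,E(m^\sharp)^2\big\rangle. \tag{11}$$

**Step 3: The large values.** We use the Bonami–Beckner inequality [11] in the following form. If $X$ is uniform on a Boolean cube and $Y$ is obtained by resampling a $\delta$-random set of coordinates, then every real function $F$ satisfies $E[F(X)F(Y)]\le\|F\|_{2-\delta}^2$.

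If $F$ is supported on a set of measure at most $\mu<1$, Hölder's inequality bounds the right side by $\mu^{\delta/2}EF^2$. Consequently
$$E\big(F(X)-F(Y)\big)^2\ge2(1-\mu^{\delta/2})EF^2\ge\min\left\{1,\frac\delta2\ln\frac1\mu\right\}EF^2. \tag{12}$$

Let $(i,T)$ be light. By (6), $P(|m|>\beta)\le2R^{1/8}$. Given either value of $X_i$, the support of $m^\sharp$ therefore has measure at most $4R^{1/8}\le R^{1/9}$. Apply (12) to $m^\sharp$ as a function of the other $n-1$ coordinates, and average over $X_i$. With (10), this gives
$$\big\langle\mathbf 1_{\rm light}\,E(m^\sharp)^2\big\rangle\le\left(1+\frac{18}{\delta\ln(1/R)}\right)\langle\mathcal E\rangle\le96KH\left(\delta+\frac{18}{\ln(1/R)}\right). \tag{13}$$

**Step 4: The small values.** Fix $(i,T,S)$, and now let $Y=X^{S\cup\{i\}}$ and $V=f(Y)$. Put
$$\Delta=m^\flat(X)-m^\flat(Y),\qquad A=(U,V,X_T,Y_T),\qquad \kappa=I(X_i,Y_i;A).$$
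The variable $\Delta$ is determined by $A$, and $|\Delta|\le2\beta$. By (5), both $E[X_i|A]$ and $E[X_iY_i|A]$ have $L^2$ norm at most $\sqrt{2\kappa}$. Hence
$$\begin{aligned}
E\Delta^2&\overset{(a)}{=}E[\Delta^2\,|\,X_i=Y_i]-E[\Delta^2X_iY_i]\\
&\overset{(b)}{\le}\mathcal E(i,T,S)+2\beta\sqrt{2\kappa}\,\|\Delta\|_2 ,
\end{aligned}$$
where

- (a) holds because $X_iY_i$ is a uniform sign;
- (b) holds because, given $X_i=Y_i$, the pair $(X,Y)$ is distributed as $(X,X^S)$. The second term is bounded by conditioning on $A$ and using Cauchy–Schwarz.

It follows that $\|\Delta\|_2\le\sqrt{\mathcal E}+2\beta\sqrt{2\kappa}$. Since $Y$ is independent of $X_i$,
$$E[m^\flat(X)X_i]=E\big[\Delta\,E[X_i|A]\big]\le\sqrt{2\kappa\mathcal E}+4\beta\kappa. \tag{14}$$

It remains to bound $\langle\kappa\rangle$. Take $Y=X^{S^*}$. For fixed $S^*$ the pairs $(X_l,Y_l)$ are independent, so
$$\begin{aligned}
\sum_{i\in S^*}\kappa(i,T_i,S^*\setminus\{i\})&\le\sum_{i\in S^*}I\big(X_i,Y_i;U,V\,\big|\,X_{T_i},Y_{T_i},X_{(S^*)^c}\big)\\
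&=H(U,V|X_{(S^*)^c})\le2\Phi(S^*).
\end{aligned}$$
By (7), $\langle\kappa\rangle\le4D/\delta=4KH$. Averaging (14) and using Cauchy–Schwarz with (10), we obtain
$$\big\langle E[m^\flat(X)X_i]\big\rangle\le KH\big(28\sqrt\delta+16R^{1/16}\big). \tag{15}$$

Substituting (13) and (15) into (11) gives
$$\frac12\le K\left(56\sqrt\delta+384\,\delta+32R^{1/16}+\frac{6912}{\ln(1/R)}\right).$$
The bracket is $O(\sqrt\delta+1/\log(2/R))$, which proves the theorem. ∎

*Theorem 4.* With the constant $c$ of Theorem 3, every uniformly achievable $(R_c,R_m,R_s)$ satisfies
$$R_m+R_s-2R_c\ge c\,R_c\min\left\{R_z\log\frac2{R_m},\ \sqrt{R_z}\right\}.$$

*Proof:* Let $s=\lfloor nR_z\rfloor$ and $|S|\le s$. The noise with $q_i=\frac12$ on $S$ and $q_i=0$ elsewhere belongs to $\mathcal N_n(R_z)$. It turns $X$ into $Y=X^S$. Let $V=g(Y)$, where $g$ is the sensory encoding chosen for this noise. Resample $S$ once more, independently, to get $X'$, and put $U'=f(X')$. The pairs $(X,Y)$, $(X',Y)$ and $(X,X')$ have the same distribution. Therefore, by (1),
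$$\begin{aligned}
\Phi(S)=H(U'|U)&\le H(U'|V)+H(V|U)\\
&=H(U)+H(V)-2I(U;V)\\
&\le n(R_m+R_s-2R_c)+o(n),
\end{aligned}$$
uniformly in $S$. Also $nR_c-o(n)\le H(U)\le nR_m$. Apply Theorem 3 and let $n\to\infty$. ∎

*Corollary.* If $R\ge2^{-1/\sqrt{R_z}}$, then
$$L(R,R_z)=\Theta\big(RR_z\log(2/R)\big).$$
If $R<2^{-1/\sqrt{R_z}}$, then, for absolute constants $c_1,c_2>0$,
$$c_1R\sqrt{R_z}\le L(R,R_z)\le c_2R\sqrt{R_z\log(2/R_z)}.$$

*Proof:* The upper bounds are Theorems 1 and 2. For the lower bounds, let $\omega=\min\{R_z\log(2/R),\sqrt{R_z}\}\le1$. If $C(R,R_z)\le R/2$, then $L\ge R\omega/2$. Otherwise Theorem 4 gives $L\ge cR\omega/4$. In the first range $\omega\ge\frac12R_z\log(2/R)$, and in the second $\omega=\sqrt{R_z}$. ∎

We have not closed the factor $\sqrt{\log(2/R_z)}$ in the second range.

Note that the extra factors in the loss come from fixing the design. Suppose that both encoders keep the same random set of $\lfloor nR\rfloor$ coordinates, drawn after the noise distribution is chosen and known to the recognition algorithm. The noise entropy on this set has mean at most $nRR_z$ and variance $O(n)$. The argument of Lemma 1 then gives a loss of at most $RR_z$. Every fixed design loses at least a constant times $\min\{\log(2/R),R_z^{-1/2}\}$ times this amount. Gaps between deterministic and random codes also occur for constrained arbitrarily varying channels [12].

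## V. LINEAR ENCODING AND DEPENDENT NOISE

We finish by showing that both nonlinearity and independence are needed to improve on [1].

*Theorem 5.* If $f$ is required to be linear over $GF(2)$ and $R_m=R_s=R$, the supremum of uniformly achievable pattern rates is $(R-R_z)^+$.

*Proof:* Truncation achieves this rate, by the argument of Lemma 1 with the identity gate and no compression step.

For the converse, let $f(x)=Fx$, where $F$ has rank $k\le nR$. Choose a set $S$ of $\min(k,\lfloor nR_z\rfloor)$ linearly independent columns of $F$. Let the noise be uniform on $S$ and zero elsewhere. Then
$$I(Fx_j;y)=k-H(Fz)=k-|S|,$$
and (1) gives the result. ∎

Thus every fixed linear memory encoding fails when $R\le R_z$. In contrast, Theorem 2 shows that gate encodings achieve pattern rate $R/2$ for every $R$, once $R_z$ is below an absolute constant.

The last statement is an application of the small-bias argument of Dodis and Smith [13].

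*Theorem 6.* For each $R_z$ there are noise distributions on $GF(2)^n$ of entropy at most $nR_z$, with possibly dependent components, for which vanishing error requires
$$R_c\le(\min(R_m,R_s)-R_z)^+ .$$
This holds for arbitrary encodings, even if both know the noise distribution.

*Proof:* Draw $M=\lfloor2^{nR_z}\rfloor$ independent uniform vectors, and let $z$ be a uniformly chosen member of this list. By Hoeffding's inequality and the union bound, some list satisfies
$$\big(E(-1)^{\xi\cdot z}\big)^2\le\eta:=2(n+1)/M\qquad\text{for all }\xi\ne0 .$$

Let $A$ be a nonempty level set of $f$. By Parseval's identity, the density of $y$ given $x_j\in A$, relative to the uniform distribution, has mean square at most $1+\eta2^n/|A|$. Its divergence from the uniform distribution is at most the logarithm of this number. Averaging over $A$ with Jensen's inequality gives
$$I(f(x_j);y)\le\log\big(1+\eta2^{nR_m}\big).$$
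The same argument bounds $I(g(y);x_j)$, with $R_s$ in place of $R_m$. Apply data processing and (1). ∎
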